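\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The approximation threshold of an alignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the problem of aligning $k$ collections of $m$ contiguous
  supports over $n$ spatial units in $d$ dimensions.  McDaniel,
  Mikler, Tiwari and Patterson proved that it is weakly NP-hard for
  $k,m,d\ge2$.  We show that, for all fixed $k,m,d\ge2$, it is NP-hard
  even on a full cubical grid where every population is 1.  We then
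  determine its approximability, assuming $\mathrm{P}\ne\mathrm{NP}$.
  If the populations of each unit differ between collections by a
  factor of at most a fixed rational $\rho\ge1$, then the threshold
  for polynomial-time approximation is exactly $1+\rho$, already on
  full grids with polynomially bounded populations.  Without such a
  bound $\rho$, no approximation ratio is attainable.  For unit
  populations on planar regions that may have holes, the threshold is
  exactly 2.  Finally, we show that the 1-dimensional case is weakly
  NP-hard for 2 collections when $m$ is part of the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that one region has been divided into contiguous pieces in
several ways, and that we must settle on a single division which is
close to all of them.  McDaniel, Mikler, Tiwari and
Patterson~\cite{mcdaniel} introduced this \emph{alignment problem} for
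disease mapping.  There, small \emph{spatial units} such as census
tracts are grouped into \emph{spatial supports}, and each age stratum
has its own \emph{collection} of supports and its own population
counts.

For example, Figure~\ref{fig:eg} shows two collections $\cS$ and $\cT$
of two supports over 12 units, all of population 1.  They disagree on
four units, so one might hope to align them by changing two units in
each.  Contiguity forbids this.  If only those four units may change,
then the black unit in the middle column needs a black route to the
top row, and the white unit above it needs a white route to the bottom
row.  One route takes the left side and the other the right, which
gives $\cS$ or $\cT$ again.  An optimal alignment $\cA$ makes three
changes in each collection.  Our main results come from producing this
kind of obstruction on a large scale.

\begin{figure}[!ht]
\centering
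\begin{minipage}{.5\textwidth}
\begin{verbatim}
   # # #        # # #        # # #
   # . .        . . #        # . #
   # # .        . # #        . . .
   . . .        . . .        . . .

    (a)          (b)          (c)
\end{verbatim}
\end{minipage}
\caption{Two collections, (a) $\cS$ and (b) $\cT$, and (c) an optimal
  alignment $\cA$.  In all figures, \texttt{\#} is black and a dot is
  white.}
\label{fig:eg}
\end{figure}

In general, we have a set $U$ of $n$ units which form a connected
region in $\mathbb{R}^d$.  Two units are adjacent if they share a
$(d-1)$-dimensional piece of boundary.  A support is a nonempty set of
units which is contiguous, meaning connected under adjacency, and a
collection is a partition of $U$ into supports.  We write
$[\ell]=\{1,\dots,\ell\}$, and call $U$ a \emph{full grid} if it
consists of the unit cubes indexed by $[\ell]^d$.

To count changes, we need to say which supports correspond.  A
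\emph{pairing} from $\cC$ to $\cA$ is an injective map $\pi$ from some
of the supports of $\cC$ to supports of $\cA$.  It \emph{keeps} a unit
$u$ if $u\in s\cap\pi(s)$ for some $s$, and \emph{swaps} $u$
otherwise.  Given populations $p_\cC:U\to\{0,1,2,\dots\}$, the
weighted distance $d_w(\cC,\cA)$ is the minimum, over all pairings, of
the total population $p_\cC$ of the swapped units.

\begin{problem}[The Alignment Problem~\cite{mcdaniel}]~

  \textbf{Input}: A set $U$ of $n$ units, and a list
  $\cC_1,\dots,\cC_k$ of collections over $U$ (repetitions are
  allowed), each with $m$ supports and with populations $p_{\cC_i}$.

  \textbf{Output}: A collection $\cA$ over $U$ which minimizes the
  cost $\max_i d_w(\cC_i,\cA)$.
  \label{prob:alignment}
\end{problem}

We denote the minimum cost by $\OPT$.  As in~\cite{mcdaniel}, $\cA$
may contain new supports.  Our hardness results also hold if $\cA$
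must have exactly $m$ supports, paired with the input supports by
index.  Indeed, the good alignments in our reductions have this form,
while our lower bounds on cost allow every pairing.  An instance has
\emph{skew at most} $\rho$ if $p_{\cC_i}(u)\le\rho\,p_{\cC_j}(u)$ for
all $i$, $j$ and $u$.  Skew 1 means that all collections use the same
populations.

The main theorem of~\cite{mcdaniel} states that
Problem~\ref{prob:alignment} is NP-hard for $k,m,d\ge2$.  Its proof
encodes number partitioning in populations written in binary.  It
therefore leaves open both a pseudopolynomial algorithm and an
approximation scheme, and we know of no later work that settles
either question.  Theorem~\ref{thm:main} rules out both, unless
$\mathrm{P}=\mathrm{NP}$.  For all fixed $k,m,d\ge2$, and on full
grids, it shows that the following tasks are NP-hard:
\begin{itemize}
\item solving the problem when every population is 1;
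\item approximating it within $1+\rho-\varepsilon$ when the skew is at
  most a fixed rational $\rho\ge1$ and the populations are positive
  and $O(n)$;
\item deciding whether $\OPT=0$ when the populations are 0 or 1.
\end{itemize}
The ratio $1+\rho$ is attainable, so the second bound is tight.

The closest earlier techniques concern extending a partial black and
white coloring so that both colors are connected.  This is NP-hard on
planar graphs, by Gray, Kammer, L\"offler and Silveira~\cite{gray},
and on rectangular grids, by Demaine, Lynch, Rudoy and
Uno~\cite{yinyang}.  For related grid problems, it is also hard to
find a further solution when some are given~\cite{asp}.  We take two
ideas from~\cite{yinyang}: forcing colors through forbidden $2\times2$
patterns, and drawing a black tree on a white background.  An
alignment instance needs more, namely two known extensions which
differ on \emph{every} uncolored cell, such that it is hard to find
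one halfway between them.  We obtain these from a new construction in
which every uncolored cell represents a literal of a given formula.

Section~\ref{sec:tractability} gives exact algorithms for fixed $k$
and $m$, in one dimension and on full grids.
Section~\ref{sec:hardness} proves the main theorem.  It also proves
hardness of approximation within $2-\varepsilon$ for unit populations
on regions with holes, and weak NP-hardness in one dimension for
unbounded $m$, which corrects a claim of~\cite{mcdaniel}.
Section~\ref{sec:approx} gives the matching approximation, and
Section~\ref{sec:conclusion} discusses what remains open.

\section{Tractability results}
\label{sec:tractability}

We begin with an observation which is used throughout.  Fix an
alignment $\cA$ with at least two supports, and a pairing to it from
each input collection.  If a support of $\cA$ is used by none of the
pairings, we can \emph{merge} it into an adjacent support.  This
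preserves contiguity, and every unit which was kept is still kept.

In particular, some optimal alignment has at most $km$ supports.  In
one dimension supports are intervals, so for fixed $k$ and $m$ we can
try all such alignments and all pairings in polynomial time.  On full
grids we have the following bound.  Its proof applies the cut counting
of Cygan et al.~\cite{cutcount} and the basis reduction of Bodlaender
et al.~\cite{rank}.

\begin{proposition}
  For fixed $k$, $m$ and $d$, Problem~\ref{prob:alignment} on a full
  grid can be solved in time $2^{O(n^{1-1/d})}(n+P)^{O(1)}$, where $P$
  is the largest total population of a collection.
  \label{prop:exact}
\end{proposition}

\begin{proof}
  Guess the number $q\le km$ of supports of an optimal alignment, a
  \emph{root} unit $r_j$ in its $j$-th support for each $j\in[q]$, and
  the $k$ pairings, viewed as partial maps into $[q]$.  There are
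  $n^{O(1)}$ guesses.  We consider only labellings $f:U\to[q]$ with
  $f(r_j)=j$.  Each has a cost vector in $\{0,\dots,P\}^k$, which is a
  sum of contributions of single units.

  Call a set of units \emph{closed} if it contains no root, and
  contains both or neither of any two adjacent units with the same
  label.  If the label classes have $c$ components without a root,
  then there are $2^c$ closed sets.  This number is odd exactly when
  all label classes are contiguous.

  Order the units lexicographically, so that adjacent units are at
  most $b=n^{1-1/d}$ positions apart.  A \emph{state} after $t$ units
  consists of a labelling of the last $\min(t,b)$ of them, a subset
  $Z$ of these last units, and a cost vector.  There are at most
  $(2q)^b(P+1)^k$ states.  For a labelling $f$ of the first $t$ units,
  define a vector $w_f$ over $\mathbb{F}_2$, indexed by states.  If
  the labels and the cost vector of a state are those of $f$, its
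  entry is the parity of the number of closed subsets of the first $t$
  units whose restriction to the last units is $Z$.  All other entries
  are 0.

  Fix a label for unit $t+1$.  A state then determines whether this
  unit may be included in, or excluded from, a closed set, and which
  state results.  Hence extending $f$ by this label acts on $w_f$ by a
  linear map which does not depend on $f$.  We can therefore maintain
  a family of labellings whose vectors are a basis for the span of all
  the $w_f$.  At each step we extend every member by every permitted
  label, and prune by Gaussian elimination.

  For $t=n$, consider the sum of the entries with a given cost vector.
  This linear functional equals 1 on $w_f$ exactly when $f$ has that
  cost vector and contiguous classes.  If it is nonzero on some $w_f$,
  then it is nonzero on a basis vector.  So for a correct guess, the
  final family contains an optimal alignment.  The time per guess is
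  polynomial in $n$ and the number of states.
\end{proof}

\section{Hardness results}
\label{sec:hardness}

Our main result is the following strengthening of
\cite[Theorem~1]{mcdaniel}.

\begin{theorem}
  Fix $k,m,d\ge2$, and restrict Problem~\ref{prob:alignment} to full
  $d$-dimensional grids.
  \begin{enumerate}
  \item[(a)] The problem is NP-hard when every population is 1.
  \item[(b)] For every rational $\rho\ge1$ and every
    $0<\varepsilon<\rho$, it is NP-hard to approximate $\OPT$ within
    $1+\rho-\varepsilon$ on instances of skew at most $\rho$ whose
    populations are positive and $O(n)$.
  \item[(c)] It is NP-hard to decide whether $\OPT=0$ when every
    population is 0 or 1.
  \end{enumerate}
  Each reduction maps a 3-SAT formula with $M$ clauses to an instance
  with $n=O(M^{d/(d-1)})$ units.
  \label{thm:main}
\end{theorem}

By the last statement, an algorithm for any of these tasks with
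running time $2^{O(n^\gamma)}$, where $0<\gamma<1-1/d$, would solve
3-SAT in time $2^{O(M^{\gamma'})}$ with $\gamma'=\gamma d/(d-1)<1$.
Unless 3-SAT has such an algorithm, the exponent $1-1/d$ in
Proposition~\ref{prop:exact} is optimal.

The proof rests on a way of drawing a formula in a grid.

\begin{definition}[Board]
  A board is a box of cells in $\mathbb{Z}^d$.  Each cell is fixed
  black, fixed white, or free, and each free cell is labelled by a
  literal.  The bottom layer is fixed black, and all other boundary
  cells are fixed white.  A coloring of the free cells is valid if the
  black cells of the board are contiguous and so are the white cells.
  For a truth assignment $\alpha$, the coloring $\chi_\alpha$ makes a
  free cell black exactly when its literal is true.
\end{definition}

\begin{lemma}
  Fix $d\ge2$.  Let $\psi$ be a CNF formula with $\lambda$ literal
  occurrences, in which every variable occurs, and every clause has
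  between one and five literals, on distinct variables.  In polynomial
  time we can construct a board with side lengths
  $O(\lambda^{1/(d-1)})$ such that:
  \begin{enumerate}
  \item[(i)] a coloring is valid if and only if it equals
    $\chi_\alpha$ for an assignment $\alpha$ satisfying $\psi$;
  \item[(ii)] every variable labels at least one free cell, and
    variables with equally many occurrences in $\psi$ label equally
    many free cells (counting both signs).
  \end{enumerate}
  \label{lem:board}
\end{lemma}

We prove the lemma in Sections~\ref{sec:2d} and~\ref{sec:3d}, and
deduce Theorem~\ref{thm:main} in Section~\ref{sec:reduction}.

\subsection{Boards in 2 dimensions}
\label{sec:2d}

We use the three tiles of Figure~\ref{fig:tiles}.  The positive tile
is the negative tile rotated by $180^\circ$, with the signs exchanged.
The four cells of a tile in rows 1 and 11 and columns 2 and 7 are its
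\emph{ports}.

\begin{figure}[!ht]
\centering
\begin{minipage}{.8\textwidth}
\begin{verbatim}
          plain             negative            positive
     1 2 3 4 5 6 7 8     1 2 3 4 5 6 7 8     1 2 3 4 5 6 7 8

 1   . # . . . . # .     . # . . # # # .     . # . . . . # .
 2   . # . . . . # .     . # . . # . . .     . # . . . . # .
 3   . # . . . . # .     . # . - # + . .     . # . . . . # .
 4   + # # - . + # -     + # # - . + # -     + # - . + # # -
 5   + . . - # + . -     + . . - # + . -     + . - # + . . -
 6   + # # - . + # -     + # # - . + # -     + # - . + # # -
 7   + . . - # + . -     + . . - # + . -     + . - # + . . -
 8   + # # - . + # -     + # # - . + # -     + # - . + # # -
 9   . # . . . . # .     . # . . . . # .     . . - # + . # .
10   . # . . . . # .     . # . . . . # .     . . . # . . # .
11   . # . . . . # .     . # . . . . # .     . # # # . . # .
\end{verbatim}
\end{minipage}
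\caption{The tiles for a variable $v$.  Cells marked \texttt{+} and
  \texttt{-} are free, with labels $v$ and $\neg v$, respectively.}
\label{fig:tiles}
\end{figure}

Each variable $v$ has a horizontal \emph{band} of 11 rows.  For each
clause $c$ in turn, the band contains a left tile and then a right
tile.  The left tile is negative if $\neg v\in c$, the right tile is
positive if $v\in c$, and all other tiles are plain.  Between any two
consecutive tiles we insert one \emph{link} column, which is fixed
black in rows 5 and 7 and fixed white elsewhere.

In the first and last columns of the band, we replace the free cells
of rows 4, 6 and 8 by fixed black cells.  The remaining free cells of
these two columns are \emph{end cells}.  The free cells of any other
column of the band form a \emph{bar}.  Along the band, the labels of
the columns with free cells alternate between $v$ and $\neg v$.

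We stack the bands, and add two rows above, three rows below, and one
column on each side.  The added cells are fixed white, except for the
following, which are fixed black:
\begin{itemize}
\item the bottom row;
\item for each clause, the cells which continue column 2 of its left
  tiles, and column 7 of its right tiles, down to the bottom row;
\item for each clause, in the row just above the stack and the row
  just below it, the five cells from column 7 of its left tiles to
  column 2 of its right tiles.
\end{itemize}
If all its tiles were plain, a clause would thus be drawn as a closed
black \emph{ring} between two black \emph{posts} which stand on the
bottom row.  The idea is that a true literal opens the ring and
attaches it to a post.

Both sides of the board have length $O(\lambda)$.  If $\psi$ has $M'$
clauses, then a variable with $r$ occurrences labels $40M'-6+2r$ free
cells, which gives (ii).  We prove (i) through two claims.

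\paragraph{Claim 1.}
Let $B_\alpha$ be the graph induced by the black cells under
$\chi_\alpha$.  If $\alpha$ satisfies $\psi$, then $B_\alpha$ is a
tree.  Otherwise, some fixed black cell is not connected to the bottom
row in $B_\alpha$.

A black link cell lies between bars with opposite labels, so it is a
leaf.  The changes to the first and last columns of a band can only
add leaves.  Apart from these leaves, the black cells of a tile touch
black cells outside it only at ports.  From Figure~\ref{fig:tiles},
the black cells of each tile form two trees, as follows.
\begin{itemize}
\item In a plain tile, or a tile whose literal in the clause is false,
  one tree contains the two left ports and the other contains the two
  right ports.
\item In a negative tile with $v$ false, one tree contains the two
  left ports and the top right port.  The other contains the bottom
  right port.
\item In a positive tile with $v$ true, one tree contains the two
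  right ports and the bottom left port.  The other contains the top
  left port.
\end{itemize}
Call the cell in row 3 and column 5 of a negative tile, or in row 9
and column 4 of a positive tile, a \emph{pivot}.  It has exactly one
black horizontal neighbor.  Delete the edge to this neighbor at every
pivot.  What remains is a forest.  One of its trees, $R$, contains the
bottom row and all posts.  In addition, the ring of a clause with $r$
literals falls into $r$ trees, which we call \emph{arcs}.

Orient each ring downward through the left tiles and upward through
the right tiles.  Each arc then ends at one pivot.  The deleted edge
at that pivot joins the arc to $R$ if the literal is true, and to the
start of the next arc if it is false.  If the clause has a true
literal, then following these edges leads from every arc to $R$, so
the $r$ edges attach the $r$ arcs without creating a cycle.  If it has
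none, its arcs are not connected to $R$.  This proves Claim~1.

\paragraph{Claim 2.}
A coloring is valid if and only if it equals $\chi_\alpha$ for a
satisfying assignment $\alpha$.

Call a vertical pair of adjacent cells \emph{mixed} if its colors
differ.  There are two kinds of mixed pair, and two of opposite kinds
side by side form a \emph{checkerboard}.

($\Rightarrow$) A valid coloring has no
checkerboard~\cite[Lemma~1]{yinyang}: a black path between its two
black cells, closed up through its center, would separate its two
white cells.  Now, any two consecutive cells of a bar are flanked by
two fixed mixed pairs of opposite kinds.  So they have the same color,
and every bar is monochromatic.

Between consecutive bars lies a fixed strip of width one or two, whose
rows 4 to 8 alternate in color.  Its piece in row 5 has the opposite
color above and below, so one of the two bars must have the color of
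this piece.  The same holds for row 6.  Hence consecutive bars have
opposite colors, and all bars are colored as in $\chi_\alpha$ for some
assignment $\alpha$.

An end cell is likewise separated from the nearest bar by a white
piece with black cells above and below.  If the label of the end cell
is false, then that bar is black, so the end cell must be white.  The
black set $B$ of our coloring is therefore contained in $B_\alpha$,
and differs from it only in end cells.  Since $B$ is connected,
Claim~1 shows that $\alpha$ satisfies $\psi$ and that $B_\alpha$ is a
tree.  An end cell in $B_\alpha$ lies on the only path of this tree
between the fixed black cells above and below it.  So it is in $B$,
and the coloring is $\chi_\alpha$.

($\Leftarrow$) Let $\alpha$ satisfy $\psi$.  The black cells form a
tree by Claim~1, so it remains to connect the white cells.

First, $\chi_\alpha$ has no checkerboard, as we see by comparing
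consecutive rows.  Within rows 3 to 9 of a band, mixed pairs of
opposite kinds are separated by a bar.  Across the top or bottom edge
of a band, they are separated by a white pair or by a black pair of a
ring.  Any other two consecutive rows contain at most one kind of
mixed pair.

Now view the board as a plane graph whose vertices are its cells.  The
white vertices of each face lie in one white component.  For a bounded
face this holds because there is no checkerboard, and on the outer
face the white vertices form a path.  The edges with two black ends
contain no cycle.  By planar duality, we can therefore travel between
any two faces while crossing only edges with a white end.  Consecutive
faces on such a route share a white vertex, so all white vertices lie
in one component.  This proves Claim~2, and Lemma~\ref{lem:board} for
$d=2$.  \qed

\subsection{Boards in higher dimensions}
\label{sec:3d}

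For $d\ge3$, checkerboards are no longer forbidden, but there is room
to route wires.  We use the Cube Wiring Theorem of de Berg et
al.~\cite{wiring}, in the form stated in~\cite[Theorem~14]{fatness}.

\begin{quote}
  For each $d\ge3$ there is a positive integer $\kappa$ such that, for
  every $b$ and every matching between $[b]^{d-1}\times\{1\}$ and
  $[b]^{d-1}\times\{\kappa b\}$, the matched pairs can be joined by
  vertex-disjoint paths in the grid graph on $[\kappa b]^d$.
\end{quote}

Its proof constructs the paths in polynomial time.

Write a cell as $(\xi,\eta,h)$, where $\eta\in\mathbb{Z}^{d-2}$ and
$h$ is the height, and let $e_1,\dots,e_{d-2}$ be the unit vectors of
$\mathbb{Z}^{d-2}$.  Let $b$ be the least multiple of 15 with
$b^{d-1}\ge10\lambda$.  The board is
$[3\kappa b+2]^{d-1}\times\{0,\dots,3\kappa b+8\}$.  The layer $h=0$
is fixed black, and every cell not mentioned below is fixed white.

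\begin{figure}[!ht]
\centering
\begin{tabular}{r|ccccccc}
  $h=3$ & \texttt{L} & \texttt{.} & \texttt{C} & \texttt{C} &
    \texttt{.} & \texttt{.} & \texttt{R} \\
  $h=2$ & \texttt{L} & \texttt{L} & $u$ & $o$ & $u'$ &
    \texttt{R} & \texttt{R} \\
  $h=1$ & \texttt{.} & \texttt{.} & \texttt{\#} & \texttt{\#} &
    \texttt{\#} & \texttt{.} & \texttt{.} \\
  \hline
  $\xi$ & $-3$ & $-2$ & $-1$ & $0$ & $1$ & $2$ & $3$
\end{tabular}
\caption{A gadget, in the plane $\eta=0$.  The cells $u$ and $u'$ are
  free, and $o$ is fixed white.  The cells marked \texttt{L},
  \texttt{C} and \texttt{R} are fixed black, and form the left,
  central and right ports.}
\label{fig:gadget}
\end{figure}

Each literal occurrence has a copy of the gadget in
Figure~\ref{fig:gadget}.  The cell $u$ is labelled by the literal and
$u'$ by its negation.  The gadget also has fixed black \emph{walls} at
$(0,\pm e_j,1)$ and $(0,\pm e_j,2)$ for every $j$.  Thus all neighbors
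of $o$ other than $u$ and $u'$ are black.  We call the left port the
\emph{outer port} of $u$, and the right port the outer port of $u'$.

We partition the ports into \emph{nets}.  For each clause, the central
ports of its occurrences form a net.  For a variable $v$ with $r$
occurrences, let $u_j^+$ and $u_j^-$ be the cells labelled $v$ and
$\neg v$ in its $j$-th gadget.  For each $j$ modulo $r$, the outer
ports of $u_j^-$ and $u_{j+1}^+$ form a net.  There are at most
$2\lambda$ nets, each with at most five ports.

Cut the rows of $[b]^{d-1}$ in the $\xi$-direction into triples, and
give each gadget its own triple.  Translate the gadget horizontally so
that its port cells $(-3,0,3)$, $(0,0,3)$ and $(3,0,3)$ move to the
cells $(3w,3)$, for $w$ in the triple.  Cut the rows also into groups
of five, give each net its own group, and assign the ports of the net
to consecutive positions $w'$ in that group.

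Apply the Cube Wiring Theorem to join $(w,1)$ to $(w',\kappa b)$ for
every port.  Extend each path to $(w,0)$ and to $(w',\kappa b+1)$, and
join the upper ends within each net by a straight segment.  This gives
vertex-disjoint trees, one for each net.  Map each vertex $(w,j)$ of
these trees to the cell $(3w,3j+3)$, map each edge to the straight
segment between its ends, and make all these cells fixed black.

Because of the scaling by 3, different nets do not touch.  Each net,
with its ports, is a component of the fixed black cells, and it
touches only the free cells at its ports.  The board has sides
$O(\lambda^{1/(d-1)})$, and a variable with $r$ occurrences labels
$2r$ free cells.  It remains to prove (i).

($\Rightarrow$) Take a valid coloring, and write 1 for black and 0 for
white.  Every cell $o$ needs a white neighbor, and every net needs a
black free neighbor.  Hence
\[
  u_j^+\le 1-u_j^-\le u_{j+1}^+\qquad\text{for all $j$ modulo $r$}.
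\]
Equality must hold throughout, so the coloring is $\chi_\alpha$ for
some $\alpha$.  The nets of the clauses show that $\alpha$ satisfies
$\psi$.

($\Leftarrow$) Let $\alpha$ satisfy $\psi$.  Under $\chi_\alpha$,
every net touches a black free cell, which is joined to the bottom
layer through the cell below it.  The walls and the other black cells
of height 1 stand on that layer.  So the black cells are contiguous.

Let $\Omega$ be the set of cells with $h\ge4$ which have at least two
coordinates not divisible by 3.  These cells are white, and we check
that they are connected.  From any of them, add 1 in turn to each
coordinate divisible by 3, to reach a cell with no such coordinate.
Between two cells of the latter type, move along one coordinate at a
time.  The other $d-1\ge2$ coordinates keep the route in $\Omega$.

Every other white cell reaches $\Omega$ as follows.
\begin{itemize}
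\item A cell with $h\ge4$ and exactly one coordinate not divisible by
  3 is adjacent to $\Omega$.
\item A white cell with $h\ge4$ and all coordinates divisible by 3 is
  not an end of any segment of a net.  Its neighbors are therefore
  white, and of the previous type.
\item A white cell with $1\le h\le3$ and
  $\eta\notin(3\mathbb{Z})^{d-2}$ reaches $\Omega$ by going straight
  up to height 4.  Only a wall could block it, and there are no white
  cells below a wall.
\item A white cell with $1\le h\le3$ and $\eta\in(3\mathbb{Z})^{d-2}$,
  other than a cell $o$, has the white neighbor $(\xi,\eta+e_1,h)$,
  which is of the previous type.
\item A cell $o$ is adjacent to a white free cell, which is of the
  previous type.
\end{itemize}
This completes the proof of Lemma~\ref{lem:board}.  \qed

\subsection{From boards to alignments}
\label{sec:reduction}

We reduce from 3-SAT, which is NP-hard~\cite{karp}.  Let $\varphi$ be
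a formula with $M\ge1$ clauses, each having one to three literals on
distinct variables, and let $z_1,\dots,z_N$ be the variables which
occur in it.  Introduce new variables $x,y,z_1',\dots,z_N'$.  For a
clause $c$, let $c'$ be the clause obtained by substituting
$\neg z_i'$ for each $z_i$.  The formula $\psi$ has the clauses
\begin{align*}
  &(\neg x\vee y\vee c),\quad(\neg x\vee y\vee c')
  &&\text{for each clause $c$ of $\varphi$},\\
  &(\neg v\vee x),\quad(\neg y\vee v)
  &&\text{for each $v\in\{z_1,z_1',\dots,z_N,z_N'\}$}.
\end{align*}
The all-false and all-true assignments satisfy $\psi$.  In a
satisfying assignment, if $x$ is false then everything is false, and
if $y$ is true then everything is true.  So any other satisfying
assignment has $x$ true and $y$ false, and it satisfies $\varphi$.

Apply Lemma~\ref{lem:board} to $\psi$.  Let $L=O(M^{1/(d-1)})$ bound
the sides of the board, and let $F$ be its set of free cells.  Place
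the board in the full grid $U=[\ell]^d$, where $\ell=(m+1)L$, with its
bottom layer at height $(m-1)L+1$.  Then $n=O(M^{d/(d-1)})$.  We
number black as color 1 and white as color 2.  Outside the board, the
cells at height $(m-1)L+1$ and in the $L$ layers below are black, and
all higher cells are white.  The lowest $(m-2)L$ layers form slabs of
thickness $L$, with colors $3,\dots,m$.

Under a coloring of $F$, the black cells and the white cells of $U$
are both contiguous exactly when the coloring is valid on the board.
Indeed, the added black and white cells are connected to the boundary
cells of the board of their own color.  Conversely, a monochromatic
path which leaves the board and returns can be rerouted along its
boundary.

The all-false and all-true assignments therefore give collections
$\cS=\{s_1,\dots,s_m\}$ and $\cT=\{t_1,\dots,t_m\}$, indexed by color.
They disagree exactly on $F$.  Call a collection $\{a_1,\dots,a_m\}$
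\emph{intermediate} if $s_i\cap t_i\subseteq a_i$ for every $i$.

\begin{lemma}
  The collections $\cS$ and $\cT$ have the following properties.
  \begin{enumerate}
  \item[(1)] $|s_i\cap t_i|>|F|$ for every $i$.
  \item[(2)] If $\varphi$ is satisfiable, some intermediate collection
    $\cA^*$ agrees with $\cT$ on exactly half of $F$, including all
    cells of $x$, and with $\cS$ on the other half, including all
    cells of $y$.
  \item[(3)] If $\varphi$ is unsatisfiable, then $\cS$ and $\cT$ are
    the only intermediate collections.
  \item[(4)] Suppose that $\varphi$ is unsatisfiable, and let $\sigma$
    and $\tau$ be pairings from $\cS$ and $\cT$ to any collection
    $\cA$.  If both keep every unit outside $F$, then one of them
    swaps every unit of $F$.
  \end{enumerate}
  \label{lem:pair}
\end{lemma}

\begin{proof}
  (1) Each color fills $L$ whole layers, and
  $L\ell^{d-1}>L^d\ge|F|$.

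  (2) Extend a satisfying assignment of $\varphi$ by making $x$ true,
  $y$ false, and $z_i'=\neg z_i$.  This satisfies $\psi$.  In each of
  the pairs $\{x,y\}$ and $\{z_i,z_i'\}$, exactly one variable is
  true, and the two occur equally often in $\psi$.  Now apply
  Lemma~\ref{lem:board}.

  (3) The black layers separate the colors $3,\dots,m$ from $F$.  So
  an intermediate collection gives a valid black and white coloring of
  the board.  By Lemma~\ref{lem:board}, this coloring comes from one
  of the two satisfying assignments of $\psi$.

  (4) Since $s_i\cap t_i$ is nonempty and is kept by both pairings,
  $\sigma(s_i)=\tau(t_i)$, and this support contains $s_i\cap t_i$.
  Merging away the other supports of $\cA$, as in
  Section~\ref{sec:tractability}, gives an intermediate collection.
  If this is $\cS$, then $\tau$ swaps all of $F$ after the merging,
  and hence also before it.  The case of $\cT$ is symmetric.
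\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The input consists of $\cS$ and $k-1$ copies of $\cT$.  It remains
  to choose the populations.

  (a) Let every population be 1.  We claim that $\varphi$ is
  satisfiable if and only if $\OPT\le|F|/2$.  If $\varphi$ is
  satisfiable, then $\cA^*$ has cost at most $|F|/2$.

  Conversely, suppose that pairings $\sigma$ and $\tau$ from $\cS$ and
  $\cT$ to some $\cA$ each swap at most $|F|/2$ units.  By
  Lemma~\ref{lem:pair}(1), some unit of $s_i\cap t_i$ is kept by both,
  so $\sigma(s_i)=\tau(t_i)$ for every $i$.  Each unit of $F$ is then
  swapped by at least one of the pairings.  This uses up all $|F|$
  swaps, so both keep every unit outside $F$.  Neither swaps all of
  $F$, so $\varphi$ is satisfiable by Lemma~\ref{lem:pair}(4).

  (b) Choose a free cell $u_x$ of $x$ and a free cell $u_y$ of $y$.
  Take an integer $W=O(n)$ such that $W>(1+\rho)|F|/\varepsilon$ and
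  $\rho W$ is an integer.  Use the following populations, which have
  skew at most $\rho$.
  \[
  \begin{array}{c|cccc}
      & u_x & u_y & \text{other units of $F$}
      & \text{units outside $F$}\\ \hline
    p_\cS & W & \rho W & 1 & (1+\rho)W\\
    p_\cT & \rho W & W & 1 & (1+\rho)W
  \end{array}
  \]
  Suppose that $\varphi$ is satisfiable.  To reach $\cA^*$, the
  collection $\cS$ swaps $u_x$ but not $u_y$, and $\cT$ swaps $u_y$
  but not $u_x$.  Hence $\OPT\le W+|F|$.

  Suppose that $\varphi$ is unsatisfiable.  By
  Lemma~\ref{lem:pair}(4), for any alignment, one of the two pairings
  swaps either a unit outside $F$ or both $u_x$ and $u_y$.  Hence
  $\OPT\ge(1+\rho)W$.  The ratio between the two bounds is
  \[
    \frac{(1+\rho)W}{W+|F|}\ge(1+\rho)\Bigl(1-\frac{|F|}{W}\Bigr)
    >1+\rho-\varepsilon.
  \]

  (c) Let both populations be 1 outside $F$, let
  $p_\cS(u_y)=p_\cT(u_x)=1$, and let all other populations be 0.  As
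  in (b), $\cA^*$ has cost 0 if $\varphi$ is satisfiable, and every
  alignment has cost at least 1 otherwise.
\end{proof}

\subsection{Constant populations on regions with holes}
\label{sec:holes}

Theorem~\ref{thm:main}(b) uses populations which grow with $n$.  If
the region may have holes, we can replace each large population by a
large block of units.

\begin{theorem}
  Fix $k,m\ge2$, an integer $\rho\ge1$, and $0<\varepsilon<\rho$.  It
  is NP-hard to approximate Problem~\ref{prob:alignment} within
  $1+\rho-\varepsilon$ when the units are squares of the planar grid
  forming a connected region, possibly with holes, and every
  population is 1 or $\rho$.  In particular, on such regions with
  every population equal to 1, it is NP-hard to approximate within any
  constant less than 2.
  \label{thm:holes}
\end{theorem}

\begin{proof}
  Start from $U$, $\cS$ and $\cT$ of Section~\ref{sec:reduction} with
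  $d=2$, and let $n=|U|$.  Let $q$ be a positive integer, to be chosen
  below, and put $Q=(1+\rho)q$.  Replace each unit $(i,j)$ by a
  \emph{junction} cell at $(10Qi,10Qj)$.  Join the junctions of
  adjacent units by straight \emph{corridors} of width one.

  We attach square blocks to the corridors.  Each block lies above a
  horizontal corridor or to the right of a vertical one.  Its lower
  left cell is joined by a single \emph{neck} cell to a cell of the
  corridor, called its \emph{foot}.  There are two types of block.
  \begin{itemize}
  \item For each junction outside $F$ and each corridor at it, attach
    a $Q\times Q$ \emph{anchor} whose foot is at distance $3Q$ from
    the junction.  The color of the anchor is that of the junction.
  \item Choose one corridor between consecutive cells of a bar of $x$,
    and one for $y$.  Attach to each a $q\times q$ \emph{load} whose
    foot is at distance $3Q$ from the lower end.
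  \end{itemize}
  Since $Q\ge2$, each block touches the rest of the region only at its
  neck.  At most $n+2n(10Q+1)\le22nQ$ cells lie outside the blocks.

  An intermediate collection lifts to the new region.  Each corridor
  cell joins the support of the nearer junction, with ties going left
  or down, and each neck and block joins the support of its foot.  The
  input consists of the lift $\hat\cS=\{\hat s_i\}$ of $\cS$ and $k-1$
  copies of the lift $\hat\cT=\{\hat t_i\}$ of $\cT$.  All populations
  are 1, except that $p_{\hat\cT}=\rho$ on the load of $x$, and
  $p_{\hat\cS}=\rho$ on the load of $y$.

  Suppose that $\varphi$ is satisfiable.  Among the blocks, the lift
  of $\cA^*$ differs from $\hat\cS$ only on the load of $x$, and from
  $\hat\cT$ only on the load of $y$.  Hence $\OPT\le q^2+22nQ$.

  Suppose that $\varphi$ is unsatisfiable, and that an alignment with
  pairings $\sigma$ and $\tau$ has cost less than $(1+\rho)q^2$.  This
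  is less than $Q^2$, so $\sigma(\hat s_i)$ meets every anchor of
  color $i$.  There are at least two such anchors, so by contiguity
  $\sigma(\hat s_i)$ contains all their feet.  The same holds for
  $\tau(\hat t_i)$, and so these two supports are equal.  Merge away
  all other supports, and call the resulting supports
  $a_1,\dots,a_m$.

  A junction outside $F$ of color $i$ lies in $a_i$, because the feet
  of its anchors separate it from all anchor feet of other colors.
  Also, a simple path between junctions consists of whole corridors.
  So restricting $a_1,\dots,a_m$ to the junctions gives an
  intermediate collection over $U$.  By Lemma~\ref{lem:pair}(3), this
  is $\cS$ or $\cT$.

  In either case, the two ends of a corridor with a load lie in the
  same support.  The load then lies in that support too, since every
  other support contains a junction and cannot enter the corridor.
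  Thus one of the pairings swaps both loads, at cost $(1+\rho)q^2$,
  which is a contradiction.  Hence $\OPT\ge(1+\rho)q^2$.

  The ratio between the two bounds is $(1+\rho)/(1+22n(1+\rho)/q)$.
  It exceeds $1+\rho-\varepsilon$ once
  $q>22n(1+\rho)^2/\varepsilon$, and for the least such $q$ the region
  has polynomial size.
\end{proof}

Replacing the squares by unit cubes gives the same result for every
$d\ge2$.

\subsection{The 1-dimensional case}
\label{sec:1d}

It is stated in~\cite[Section~2]{mcdaniel} that the 1-dimensional case
can be solved in time polynomial in $k$, $m$ and $n$.  The scan given
there chooses each separator to minimize the cost \emph{summed} over
the collections.  For the maximum in Problem~\ref{prob:alignment}, the
choices at different separators interact.  In fact, the
number-partitioning reduction of~\cite{mcdaniel} can be adapted to a
line, so the statement fails unless $\mathrm{P}=\mathrm{NP}$.

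\begin{theorem}
  Problem~\ref{prob:alignment} is NP-hard for $d=1$, $k=2$ and skew 1,
  when $m$ is part of the input and the populations are written in
  binary.
  \label{thm:1d}
\end{theorem}

\begin{proof}
  Given positive integers $x_1,\dots,x_r$ with sum $2D$, it is NP-hard
  to decide whether some of them sum to $D$~\cite{karp}.  Arrange
  units $c_0,u_1,c_1,\dots,u_r,c_r$ along a line.  In both
  collections, $u_i$ has population $x_i$ and $c_i$ has population
  $D+1$.  Each collection has one support for each $c_i$.  The unit
  $u_i$ belongs to the support of $c_{i-1}$ in $\cS$, and to that of
  $c_i$ in $\cT$.  We claim that a subset with sum $D$ exists if and
  only if $\OPT\le D$.

  ($\Rightarrow$) Follow $\cT$ on the units of the subset, and $\cS$
  on the others.  The supports are intervals, and the cost is at most
  $D$.

  ($\Leftarrow$) At cost at most $D$, both pairings keep every $c_i$.
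  So each $u_i$ is swapped by at least one of them.  The two costs
  then add up to at least $2D$, and both equal $D$.  The units swapped
  by $\cS$ form the required subset.
\end{proof}

\section{An approximation for the general case}
\label{sec:approx}

The lower bounds of Theorems~\ref{thm:main}(b) and~\ref{thm:holes} are
met by returning one of the input collections.  For $\rho=1$, this is
the standard triangle inequality argument for centers in a metric
space.

\begin{proposition}
  In an instance of skew at most $\rho$, with any $k$, $m$ and $d$,
  every input collection is an alignment of cost at most
  $(1+\rho)\,\OPT$.
  \label{prop:approx}
\end{proposition}

\begin{proof}
  Let $\cA$ be optimal, and let $\cC$ and $\cC'$ be input collections.
  Take optimal pairings $\pi$ and $\pi'$ from them to $\cA$, and let
  $X$ and $X'$ be the sets of units that these swap.  The partial map
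  $\pi^{-1}\circ\pi'$ is a pairing from $\cC'$ to $\cC$, and it keeps
  every unit outside $X\cup X'$.  Therefore
  \[
    d_w(\cC',\cC)
    \le\sum_{u\in X'}p_{\cC'}(u)+\sum_{u\in X}p_{\cC'}(u)
    \le d_w(\cC',\cA)+\rho\,d_w(\cC,\cA)
    \le(1+\rho)\,\OPT.\qedhere
  \]
\end{proof}

The heuristic for two collections in~\cite[Section~4.1]{mcdaniel} is
modelled on scheduling rules with ratios $7/6$ and $3/2$, and a
systematic treatment of contiguity is left there as future work.  By
Theorem~\ref{thm:holes}, unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm which always returns contiguous supports can
guarantee either ratio, even for two collections of two supports with
unit populations.

\section{Conclusion}
\label{sec:conclusion}

For all fixed $k,m,d\ge2$, contiguity alone makes the Alignment
Problem NP-hard, since hardness persists on full grids with unit
populations.  Assuming $\mathrm{P}\ne\mathrm{NP}$, the best constant
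approximation ratio at skew at most a rational $\rho\ge1$ is exactly
$1+\rho$, and no ratio is attainable when the skew is unrestricted.

Our tight approximation lower bounds use either populations which grow
with $n$ or regions with holes.  We have not determined whether full
grids with unit populations admit a polynomial-time approximation
scheme.  The best approximation ratio in one dimension, when $k$ and
$m$ are both part of the input, is also left open.

\begin{thebibliography}{9}

\bibitem{wiring}
M.~de Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, D.~Marx, and T.~C.
van der Zanden.
\newblock A framework for exponential-time-hypothesis--tight
algorithms and lower bounds in geometric intersection graphs.
\newblock {\em SIAM Journal on Computing}, 49(6):1291--1331, 2020.
arXiv:1803.10633.

\bibitem{rank}
H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof.
\newblock Deterministic single exponential time algorithms for
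connectivity problems parameterized by treewidth.
\newblock {\em Information and Computation}, 243:86--111, 2015.

\bibitem{cutcount}
M.~Cygan, J.~Nederlof, M.~Pilipczuk, M.~Pilipczuk, J.~M.~M. van Rooij,
and J.~O. Wojtaszczyk.
\newblock Solving connectivity problems parameterized by treewidth in
single exponential time.
\newblock In {\em 52nd IEEE Symposium on Foundations of Computer
Science}, pages 150--159, 2011.

\bibitem{yinyang}
E.~D. Demaine, J.~Lynch, M.~Rudoy, and Y.~Uno.
\newblock Yin-Yang puzzles are NP-complete.
\newblock arXiv:2106.15585, 2021.

\bibitem{gray}
C.~Gray, F.~Kammer, M.~L\"offler, and R.~I. Silveira.
\newblock Removing local extrema from imprecise terrains.
\newblock {\em Computational Geometry}, 45(7):334--349, 2012.

\bibitem{karp}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103,
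1972.

\bibitem{fatness}
S.~Kisfaludi-Bak, D.~Marx, and T.~C. van der Zanden.
\newblock How does object fatness impact the complexity of packing in
$d$ dimensions?
\newblock arXiv:1909.12044, 2019.

\bibitem{mcdaniel}
E.~L. McDaniel, A.~R. Mikler, C.~Tiwari, and M.~Patterson.
\newblock An alignment problem.
\newblock arXiv:2411.08792, 2024.

\bibitem{asp}
MIT Hardness Group, J.~Brunner, L.~Chung, E.~D. Demaine, J.~Diomidova,
D.~Hendrickson, and A.~Tockman.
\newblock ASP-completeness of Hamiltonicity in grid graphs, with
applications to loop puzzles.
\newblock arXiv:2405.08377, 2024.

\end{thebibliography}
\end{document}
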